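\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\RT}{\mathcal R_{\rm TIN}}
\DeclareMathOperator{\supp}{supp}

\title{\LARGE The Capacity Region of Almost All Weakly Coupled\\ Discrete Memoryless Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The capacity region is determined for $K$-user discrete memoryless interference channels that are small generic perturbations of $K$ separate links. The number of users and the finite alphabets are arbitrary. The links must satisfy a regularity condition, which includes positive transition probabilities and holds for almost every link. For almost every direction of perturbation, and every sufficiently small perturbation in that direction, the entire capacity region is achieved by treating interference as noise with time sharing. The exceptional directions cannot all be removed. The converse rests on a new outer bound, in which a genie shows each receiver noisy samples of the interference at times when that interference has no effect on its output. For two users, an explicit sufficient condition for the same capacity region is also given. Finally, a question of Zhu and Chen on the definition of one-sided weak interference is answered in the negative.
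\end{abstract}

\section{Introduction}
In an interference channel, several transmitter--receiver pairs share one medium. The capacity region of the two-user discrete memoryless interference channel (DMIC) is known under strong interference \cite{CE}, and for several classes with a deterministic, degraded or similarly exact structure \cite{EC,Benzel,LU,LG,GNZ}. When the interference is weak, the natural scheme is treating interference as noise (TIN). The general results on its optimality concern the sum rate, and they run in parallel for Gaussian and discrete channels.

\begin{description}
\item[\bf One-sided Weak Interference]\hfill\\
Sason \cite{Sason} showed that TIN achieves the sum capacity of the Gaussian channel with one weak cross link. Zhu and Chen \cite{ZC} proved the same for the one-sided DMIC that satisfies the Markov chain $X_2-(X_1,Y_2)-Y_1$. For the capacity region they gave inner and outer bounds, and several examples in which TIN achieves the whole region. They left open whether, for the sum capacity, the Markov chain can be replaced by the condition
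\begin{equation}\label{eq:mc}
I(X_2;Y_1|X_1)\le I(X_2;Y_2)\quad\text{for all product inputs.}
\end{equation}

\item[\bf Two-sided Weak Interference]\hfill\\
TIN achieves the Gaussian sum capacity under noisy interference \cite{SKC,MK,AV}. Farsani \cite{Farsani} and Liu, Nair and Xia \cite{LNX} developed the corresponding genie-aided bounds for the DMIC. The closest result to ours is due to Qu, Fan, Chen, Wang and Dong \cite{Qu}. They proved that TIN achieves the sum capacity of every $K$-user DMIC sufficiently close to $K$ separate links, provided that the links have positive entries and full row rank.
\end{description}

The rest of the capacity region behaves differently. Nair, Xia and Yazdanpanah \cite{NXY} found channels in the class of Zhu and Chen for which even the Han--Kobayashi region \cite{HK} is smaller than the capacity region. Nor does it suffice to make the interference small. At any level of interference, some boundary points give one user so little weight that its rate matters less than the harm it does to the others. At such points it can pay to make that user's signal decodable, as Example~\ref{ex:bad} shows.

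This paper proves that such behavior is exceptional. Fix $K$ links that are regular in the sense of Definition~\ref{def:reg}; almost all links are, on any finite alphabets. Among the DMICs within distance $\eps$ of these links, the proportion whose \emph{entire capacity region} is achieved by TIN with time sharing tends to one as $\eps\to0$. To our knowledge, the capacity region was not previously known for any open set of DMICs with weak interference, even with two users. The proof also extends the qualitative sum-capacity result of \cite{Qu} to regular links without full row rank. It uses compactness and gives no numerical value for the admissible $\eps$.

Section~\ref{sec:pre} contains the model and some tools. Section~\ref{sec:main} states the capacity theorem, derives the new outer bound, and shows that the bound is tight. Section~\ref{sec:two} gives an explicit condition for two users, followed by examples, and Section~\ref{sec:con} concludes. The Appendix shows that (\ref{eq:mc}) does not make TIN sum-rate optimal.

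\section{Preliminaries}\label{sec:pre}
\subsection{Discrete Memoryless Interference Channels}
A DMIC with $K\ge2$ users has finite alphabets $\cX_k,\cY_k$, each with at least two letters, and transition probabilities $W_k(y|x)$, where $x=(x_1,\dots,x_K)$ and $y\in\cY_k$. The messages are independent and uniform, and receiver $k$ decodes message $k$. The capacity region $\cC(W)$ is the closure of the set of rate vectors achievable with vanishing average error probability. Logarithms are natural. The subscript $-k$ denotes all users other than $k$, and $\|\cdot\|$ is the Euclidean norm.

Let $f(s,A)$ be the mutual information across a stochastic matrix $A$ with input law $s$. For a product input $p=(p_1,\dots,p_K)$, put
\[
W_k^p(y|x_k)=\sum_{x_{-k}}W_k(y|x)\prod_{j\ne k}p_j(x_j),\qquad I_k(p)=f(p_k,W_k^p)=I(X_k;Y_k).
\]
TIN with time sharing achieves the compact convex region
\begin{equation}\label{eq:tin}
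\RT(W)={\rm co}\bigcup_p\{R:\ 0\le R_k\le I_k(p),\ k=1,\dots,K\}.
\end{equation}
Thus $\cC=\RT$ if and only if $\sum_k\lambda_kR_k\le\max_p\sum_k\lambda_kI_k(p)$ for all $R\in\cC$ and all weights $\lambda_k\ge0$.

\subsection{An Existing Genie Construction}
Call $\theta_k\in[0,1]$ \emph{admissible} if $W_k(y|x)\ge\theta_kW_k^p(y|x_k)$ for all $p,x,y$. Then
\begin{equation}\label{eq:split}
W_k(y|x)=\theta_kW_k^p(y|x_k)+(1-\theta_k)N_k^p(y|x)
\end{equation}
for a channel $N_k^p$, which we take to be $W_k$ if $\theta_k=1$. We write $S_k$ for the output of $W_k^p$ and $Y_k'$ for the output of $N_k^p$. Averaging $N_k^p$ over $p_{-k}$ gives $W_k^p$. Hence, under the input $p$,
\begin{equation}\label{eq:free}
I(X_k;S_k)=I(X_k;Y_k')=I_k(p).
\end{equation}
Telling the receiver which branch of (\ref{eq:split}) was used is the erasure genie of \cite{Qu}. There $p$ is a fixed maximizer of the sum rate. Here it will be the input law of the code at the current time.

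\subsection{Useful Properties of Mutual Information}
We use the chain rule in the form
\begin{equation}\label{eq:chain}
I(X;O^n)=\sum_{i=1}^n\big[I(X;O_i)+I(O_i;O^{i-1}|X)-I(O_i;O^{i-1})\big],
\end{equation}
and the Csisz\'ar sum identity \cite{EK}
\begin{equation}\label{eq:csiszar}
\sum_i I(A^{i-1};B_i|B_{i+1}^n)=\sum_i I(B_{i+1}^n;A_i|A^{i-1}).
\end{equation}
We also need a standard property of less noisy channels; see \cite{NW}.

\begin{lemma}\label{lem:swap}
For each $i$, let $A_i$ and $B_i$ be the outputs of two channels with input $\xi_i$, such that $I(U;A_i)\le I(U;B_i)$ for every law of $(U,\xi_i)$. If the channels act independently across $i$ and $T-\xi^n-(A^n,B^n)$ is a Markov chain, then $I(T;A^n)\le I(T;B^n)$.
\end{lemma}
\begin{IEEEproof}
The hypothesis gives $I(T;A_i|B^{i-1},A_{i+1}^n)\le I(T;B_i|B^{i-1},A_{i+1}^n)$. Replace one coordinate at a time.
\end{IEEEproof}

\section{The Weakly Coupled DMIC}\label{sec:main}
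\subsection{Channel Model and Capacity Region}
Let $V_k$ be a channel from $\cX_k$ to $\cY_k$, with rows $V_{k,x}$ and capacity-achieving output law $Q_k$. Recall that $D(V_{k,x}\|Q_k)$ is at most the capacity of $V_k$. Let $\cT_k$ be the set of letters for which equality holds. Every capacity-achieving input is supported on $\cT_k$.

\begin{definition}\label{def:reg}
The link $V_k$ is \emph{regular} if all its entries are positive and the rows $V_{k,x}$, $x\in\cT_k$, are linearly independent.
\end{definition}

A regular link has a unique capacity-achieving input, denoted $r_k$. Its capacity is positive, since otherwise all rows would be equal and $\cT_k=\cX_k$. In particular $|\supp r_k|\ge2$.

Every positive matrix of full row rank is regular. So is almost every stochastic matrix of any size. Indeed, let $b=|\cY_k|$. Outside the zero sets of finitely many nonzero analytic functions, any $b$ or fewer rows are independent, and any $b+1$ of the vectors $(V_{k,x},H(V_{k,x}))\in\mathbb R^{b+1}$ are independent. The vectors with $x\in\cT_k$ lie in a hyperplane through the origin, so there are at most $b$ of them.

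A \emph{direction} is a collection $G$ of real numbers $G_k(y|x)$ with $\sum_yG_k(y|x)=0$ for all $k$ and $x$. The DMIC $V+\eps G$ is defined, for small $\eps>0$, by
\[
W_k(y|x)=V_k(y|x_k)+\eps G_k(y|x).
\]
No additive or other structure is imposed on $G$.

\begin{theorem}\label{thm:main}
Let $V_1,\dots,V_K$ be regular.
\begin{enumerate}
\item[(a)] There is an open set $\mathcal G$ of directions, whose complement has Lebesgue measure zero, with the following property. For every compact $\mathcal K\subset\mathcal G$ there is $\eps_0>0$ such that
\[
\cC(V+\eps G)=\RT(V+\eps G)\qquad\text{for all }G\in\mathcal K,\ 0<\eps<\eps_0.
\]
\item[(b)] There are $\eps_1>0$ and $B<\infty$ such that, for every direction with entries in $[-1,1]$ and every $0<\eps<\eps_1$, the channel $V+\eps G$ satisfies
\[
\max_{R\in\cC}\sum_k\lambda_kR_k=\max_p\sum_k\lambda_kI_k(p)
\]
whenever $\sum_k\lambda_k=1$ and $\min_k\lambda_k\ge B\eps$.
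\end{enumerate}
\end{theorem}

\textit{Remark 1:} Draw $W$ uniformly from the DMICs with $|W_k(y|x)-V_k(y|x_k)|\le\eps$ for all $k,x,y$. Compact subsets of $\mathcal G$ fill an arbitrarily large proportion of the directions with entries in $[-1,1]$. By part (a), $\cC(W)=\RT(W)$ with probability tending to one as $\eps\to0$.

The proof occupies the next three subsections.

\subsection{Capacity Outer Bound}
The following bound does not assume weak coupling. For each user $j$, fix an arbitrary channel from $X_j$ to a finite-valued \emph{probe} $Z_j$. The probes of different users are generated independently given the inputs.

\begin{theorem}\label{thm:outer}
Let $\theta_1,\dots,\theta_K$ be admissible. Suppose that $\eta_k\ge0$ satisfies
\begin{equation}\label{eq:probe}
(1-\theta_k)I(U;Y_k'|X_k=x_k)\le\eta_kI(U;Z_{-k})
\end{equation}
for every $k$, every $p$ in (\ref{eq:split}), every fixed input $x_k$, and every law of $(U,X_{-k})$. Let $M\ge1$ be an integer such that $\kappa=M\max_k\eta_k\le\min_k\theta_k$, and put $\sigma_M=\sum_{m=1}^M1/m$. Then, for all $R\in\cC$ and $\lambda_k\ge0$,
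\[
\sum_k\lambda_kR_k\le\sup\sum_k\lambda_k\Psi_k,
\]
where
\begin{equation}\label{eq:Psi}
\Psi_k=\theta_kI(X_k;Y_k|U_k)+(1-\theta_k)I(X_k;Y_k'|U_{-k})+\kappa I(U_k;Z_k)+\frac{\eta_k}{\sigma_M}\sum_{j\ne k}I(U_j;Z_j).
\end{equation}
The supremum is over mutually independent finite-valued pairs $(U_j,X_j)$, and $Y_k'$ is the output of $N_k^p$ with $p$ the law of $(X_1,\dots,X_K)$.
\end{theorem}

\begin{IEEEproof}
Fix a code of length $n$, and let $p^{(i)}$ be the product law of the inputs at time $i$. Given the inputs, generate all the variables $S_{ki},Y'_{ki},Z_{ki}$ independently, using $p^{(i)}$ in (\ref{eq:split}). Let $\omega_1,\dots,\omega_n$ be independent uniform labels in $[0,1]$, independent of everything else. We may take $Y_{ki}=S_{ki}$ if $\omega_i<\theta_k$, and $Y_{ki}=Y'_{ki}$ otherwise.

For a variable $A_i$, let $[A_i]_t$ be $(\omega_i,A_i)$ if $\omega_i<t$, and $\omega_i$ alone otherwise. Put
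\[
\tilde S_{ki}=[S_{ki}]_{\theta_k},\qquad \tilde Z_{ki}=[Z_{ki}]_\kappa,\qquad U_{ki}=(\tilde Z_k^{i-1},\tilde S_{k,i+1}^n),\qquad \tau_k=\sum_iI(\tilde S_{ki};\tilde S_k^{i-1}).
\]
Fix a receiver $k$. We drop the index $k$ from $X,Y,Y',S,\tilde S,\theta,\eta$, and write $\mathbf Z_i=Z_{-k,i}$. For $0\le m\le M$, define
\[
P_{i,m}=\big([\mathbf Z_l]_{m\eta}\big)_{l<i},\qquad a_m=\sum_iI(\mathbf Z_i;P_{i,m}).
\]
Each $P_{i,m}$ is a function of $P_{i,m+1}$, and $a_0=0$. There is therefore an $m\in\{0,\dots,M-1\}$ with
\begin{equation}\label{eq:level}
(m+1)(a_{m+1}-a_m)\le a_M/\sigma_M,
\end{equation}
since otherwise the increments would add up to more than $a_M$. Fix such an $m$.

Give the receiver the observation
\begin{equation}\label{eq:O}
O_i=\begin{cases}(\omega_i,S_i,\mathbf Z_i),&\omega_i<m\eta,\\ (\omega_i,S_i),&m\eta\le\omega_i<\theta,\\ (\omega_i,Y_i'),&\omega_i\ge\theta.\end{cases}
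\end{equation}
It determines $Y_i$. The probes $\mathbf Z_i$ are independent of $(X^n,S_i)$, so (\ref{eq:free}) gives $I(X^n;O_i)=I_k(p^{(i)})$. We bound the other two terms in (\ref{eq:chain}).

Given $X^n=x^n$, the variable $O_l$ is the output of a channel with input $X_{-k,l}$. By (\ref{eq:probe}), this channel satisfies $I(U;O_l)\le(m+1)\eta I(U;\mathbf Z_l)=I(U;[\mathbf Z_l]_{(m+1)\eta})$ for every $U$. Lemma~\ref{lem:swap} and the independence of the users give
\begin{align}
I(O_i;O^{i-1}|X^n)&\le I(O_i;P_{i,m+1}|X^n)\nonumber\\
&=m\eta I(\mathbf Z_i;P_{i,m+1})+(1-\theta)I(Y_i';P_{i,m+1}|X_i).\label{eq:up}
\end{align}
Next, $O^{i-1}$ determines both $\tilde S^{i-1}$ and $P_{i,m}$. Given $\omega^{i-1}$, the pairs $(S_i,\tilde S^{i-1})$ and $(\mathbf Z_i,P_{i,m})$ are independent. Separating the three cases of (\ref{eq:O}), we obtain
\begin{equation}\label{eq:low}
I(O_i;O^{i-1})\ge\theta I(S_i;\tilde S^{i-1})+m\eta I(\mathbf Z_i;P_{i,m})+(1-\theta)I(Y_i';P_{i,m}).
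\end{equation}
The first terms on the right add up to $\tau_k$. To compare the last terms of (\ref{eq:up}) and (\ref{eq:low}), write
\[
I(Y_i';P_{i,m+1}|X_i)-I(Y_i';P_{i,m})=I(X_i;Y_i'|P_{i,m+1})-I_k(p^{(i)})+I(Y_i';P_{i,m+1}|P_{i,m}).
\]
Since $X_i$ is independent of $(P_{i,m+1},X_{-k,i})$, condition (\ref{eq:probe}) yields
\[
(1-\theta)I(Y_i';P_{i,m+1}|P_{i,m})\le(1-\theta)I(Y_i';P_{i,m+1}|P_{i,m},X_i)\le\eta I(\mathbf Z_i;P_{i,m+1}|P_{i,m}).
\]
Substitution in (\ref{eq:chain}) gives
\begin{align}
I(X^n;Y^n)&\le\sum_i\big[\theta I_k(p^{(i)})+(1-\theta)I(X_i;Y_i'|P_{i,m+1})\big]-\tau_k+(m+1)\eta(a_{m+1}-a_m)\nonumber\\
&\le\sum_i\Big[\theta I_k(p^{(i)})+(1-\theta)I(X_i;Y_i'|U_{-k,i})+\frac{\eta}{\sigma_M}\sum_{j\ne k}I(U_{ji};Z_{ji})\Big]-\tau_k.\label{eq:one}
\end{align}
The second step uses (\ref{eq:level}) and three facts: every $P_{i,m'}$ is a function of $U_{-k,i}$; $U_{-k,i}$ is independent of $X_i$; and the pairs $(U_{ji},Z_{ji})$ are independent across $j$ given the labels.

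It remains to bound $\tau_k$. It also equals $\sum_iI(\tilde S_i;\tilde S_{i+1}^n)$, since both sums are the divergence of the law of $\tilde S^n$ from the product of its marginals. By (\ref{eq:csiszar}),
\begin{align*}
\theta\sum_iI(U_{ki};S_i)&=\tau_k+\sum_iI(\tilde Z_k^{i-1};\tilde S_i|\tilde S_{i+1}^n)\\
&=\tau_k+\sum_iI(\tilde S_{i+1}^n;\tilde Z_{ki}|\tilde Z_k^{i-1})\le\tau_k+\kappa\sum_iI(U_{ki};Z_{ki}).
\end{align*}
Insert this in (\ref{eq:one}), and note that $I_k(p^{(i)})-I(U_{ki};S_i)=I(X_i;Y_i|U_{ki})$. Given $i$ and the labels $(\omega_l)_{l\ne i}$, the pairs $(U_{ji},X_{ji})$ are independent and finite-valued, with input law $p^{(i)}$. Hence $I(X_k^n;Y_k^n)/n$ is at most an average of values of $\Psi_k$, taken over the same laws for every $k$. Fano's inequality completes the proof.
\end{IEEEproof}

\textit{Remark 2:} Revealing a random subset of coordinates, at a density where further samples add little, is the idea of the pinning lemma \cite{Mon,RTan}. Two features of its use here matter. The samples are placed on the interference-free branch of (\ref{eq:split}), where they do not increase $I(X^n;O_i)$. Also, the last two terms of (\ref{eq:Psi}) vanish when the $U_j$ are constant. This is what permits an exact result.

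\subsection{Degenerate Directions}
We now describe the directions that must be excluded. Let $\iota_k(x,y)=\log(V_k(y|x)/Q_k(y))$. For a matrix $D$ with zero row sums, the derivative of $f(r_k,\cdot)$ at $V_k$ along $D$ is
\[
\ell_k(D)=\sum_{x,y}r_k(x)D(y|x)\iota_k(x,y).
\]
The mixed derivative of $f$ at $(r_k,V_k)$, along a zero-sum vector $v$ and along $D$, is
\[
\ell_{k,v}(D)=\sum_{x,y}D(y|x)\Big[v(x)\iota_k(x,y)-r_k(x)\frac{(vV_k)(y)}{Q_k(y)}\Big].
\]

\begin{lemma}\label{lem:indep}
If $V_k$ is regular and $v\ne0$ is a zero-sum vector supported on $\supp r_k$, then $\ell_k$ and $\ell_{k,v}$ are linearly independent.
\end{lemma}
\begin{IEEEproof}
Drop the index $k$, and let $x$ range over $\supp r$. Since the capacity is positive, $\iota(x,\cdot)$ is not constant, so $\ell\ne0$. Suppose that $\ell_v=c\ell$. Put $w(x)=v(x)/r(x)-c$ and $\phi=vV/Q$. Then $w(x)\iota(x,y)-\phi(y)$ does not depend on $y$.

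By regularity $vV\ne0$, and $\phi$ has mean zero under $Q$. So there are $y,y'$ with $d=\phi(y)-\phi(y')\ne0$. Let $\pi,\pi'$ be the posterior laws of the input given $y$ and $y'$, under the prior $r$. Then
\[
w(x)\log\frac{\pi(x)}{\pi'(x)}=d\ \text{ for all }x,\qquad\sum_xw(x)\big(\pi(x)-\pi'(x)\big)=d.
\]
Thus $\pi(x)\ne\pi'(x)$ for all $x$, and
\[
1=\sum_x\frac{\pi(x)-\pi'(x)}{\log\pi(x)-\log\pi'(x)}<\sum_x\frac{\pi(x)+\pi'(x)}2=1,
\]
because the logarithmic mean of distinct numbers is less than their arithmetic mean. This is a contradiction.
\end{IEEEproof}

Single out a user $j$, and fix input laws $p_k$ for $k\ne j$. For $l\ne j$ and a vector $e$ on $\cX_j$, let $G_l(p;e)$ be the matrix with entries
\[
\sum_{x_{-l}}G_l(y|x)\,e(x_j)\prod_{k\ne j,l}p_k(x_k).
\]
If $v$ is a vector on $\cX_k$, $k\ne j,l$, let $G_l(p;e,v)$ be the same matrix with $p_k$ replaced by $v$.

\begin{definition}\label{def:deg}
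A direction $G$ is \emph{degenerate} if there exist
\begin{itemize}
\item weights $\lambda_k\ge0$ with sum one and support $\cH$, and a user $j\notin\cH$;
\item input laws $p_k$, $k\ne j$, with $p_k=r_k$ for $k\in\cH$;
\item a set $\mathcal A\subseteq\cX_j$ and a space $\cE$, which consists either of all zero-sum vectors supported on $\mathcal A$, or of all vectors $e$ supported on $\mathcal A$ with $eV_j=0$;
\item a unit vector $\delta\in\cE$ and a real number $\mu$,
\end{itemize}
such that
\begin{equation}\label{eq:D1}
\sum_{l\in\cH}\lambda_l\ell_l(G_l(p;e))=\mu\sum_xe(x)H(V_{j,x})\qquad\text{for all }e\in\cE,
\end{equation}
and, for all $k\ne j$ and all zero-sum $v$ supported on $\supp p_k$,
\begin{equation}\label{eq:D2}
\lambda_k\ell_{k,v}(G_k(p;\delta))+\sum_{l\in\cH\setminus\{k\}}\lambda_l\ell_l(G_l(p;\delta,v))=0.
\end{equation}
\end{definition}

To first order in $\eps$, (\ref{eq:D1}) says that user $j$ has two equally good input laws. Equation (\ref{eq:D2}) says that no other transmitter gains from knowing which of them is in use. In that situation user $j$ could send information through its choice between the two.

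\begin{lemma}\label{lem:null}
For regular links, the degenerate directions form a set of Lebesgue measure zero.
\end{lemma}
\begin{IEEEproof}
Fix $\cH$, $j$, $\cE$ and the supports of the $p_k$; there are finitely many choices. Let $u=\sum_{k\notin\cH\cup\{j\}}(|\supp p_k|-1)$ and $\nu=\dim\cE+u+|\cH|$. The parameters $(\lambda,p,\delta,\mu)$ range over a manifold of dimension
\[
(|\cH|-1)+u+(\dim\cE-1)+1=\nu-1.
\]
Keep $\nu$ of the equations: (\ref{eq:D1}) for a basis of $\cE$; (\ref{eq:D2}) for a basis of the vectors $v$ when $k\notin\cH\cup\{j\}$; and (\ref{eq:D2}) for one nonzero $v$ when $k\in\cH$.

For every value of the parameters, the left sides are linearly independent functionals of $G$. To see this, fix $l\in\cH$ and let only $G_l$ be nonzero. Up to the factor $\lambda_l>0$, the functionals become
\[
\ell_l(G_l(p;e)),\qquad\ell_l(G_l(p;\delta,v))\quad(k\ne l),\qquad\ell_{l,v}(G_l(p;\delta)).
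\]
Those in the first two groups pair $\ell_l$ with linearly independent tensors, because no $p_k$ lies in the span of zero-sum vectors. The last is independent of them by Lemma~\ref{lem:indep}.

The pairs (parameters, $G$) that solve these $\nu$ equations therefore form a smooth manifold whose dimension is one less than that of the space of directions. Its projection onto that space has measure zero.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}
Consider a sequence of channels $V+\eps G'$ with $\eps\to0$ and $G'\to G$, together with weights $\lambda$ of sum one, such that
\begin{equation}\label{eq:fail}
\max_{R\in\cC}\sum_k\lambda_kR_k>F^*,\qquad\text{where }F(p)=\sum_k\lambda_kI_k(p),\quad F^*=\max_pF(p).
\end{equation}
We suppress the index of the sequence and pass to subsequences freely. We may assume that $\lambda_k\to\lambda_k^\circ$ and $\lambda_k/\eps\to\mu_k\in[0,\infty]$. Define the disjoint sets of heavy and light users,
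\[
\cH=\{k:\lambda_k^\circ>0\},\qquad\cL=\{k:\mu_k<\infty\}.
\]
We shall prove that \emph{$\cL$ is nonempty and $G$ is degenerate}.

This implies the theorem. If (b) were false, there would be such a sequence with $\cL$ empty. For (a), let $\mathcal G$ be the set of directions that have a neighborhood on which $\cC=\RT$ for all $\eps$ below a common positive threshold. This set is open, and it has the stated property on compact subsets. Every $G\notin\mathcal G$ is the limit of a sequence as above, so the complement of $\mathcal G$ is null by Lemma~\ref{lem:null}.

Below, $c$ and $C$ denote positive constants that do not vary along the sequence. Since $V_k$ is positive, $f(s,A)$ has bounded derivatives of each order for $s$ in the whole simplex and $A$ near $V_k$.

\textit{Step 1: Applying the outer bound.} Let $Z_j$ equal $X_j$ with probability $1/2$, and an independent uniform letter otherwise. Choose
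\[
\theta_k=\eps^{1/4}\ \ (k\in\cH),\qquad\theta_k=1-\max\{\sqrt{\lambda_k},\eps^{1/4}\}\ \ (k\notin\cH),\qquad M=\lceil\eps^{-1/4}\rceil.
\]
Then $N_k^p=V_k+O(\eps/(1-\theta_k))=V_k+O(\eps^{3/4})$, so $\theta_k$ is admissible for small $\eps$.

Fix $x_k$, and take two laws $s,s'$ of $X_{-k}$. The divergence between the resulting laws of $Y_k'$ is at most $C\eps^2(1-\theta_k)^{-2}\|s-s'\|^2$, by the $\chi^2$ bound. The divergence between the laws of $Z_{-k}$ is at least $c\|s-s'\|^2$, by Pinsker's inequality and the invertibility of the probe matrices. Hence (\ref{eq:probe}) holds with $\eta_k=C\eps^2/(1-\theta_k)$. With these choices,
\[
\kappa=O(\eps^{3/2}),\qquad\lambda_k\eta_k=O(\eps^2),\qquad\sigma_M\to\infty,
\]
and eventually $\theta_k\ge\eps^{1/4}\ge\kappa$ for all $k$.

By Theorem~\ref{thm:outer} and (\ref{eq:fail}), there are independent pairs $(U_k,X_k)$ with $\sum_k\lambda_k\Psi_k>F^*$. Let $p_k$ be the law of $X_k$, and let $q_k$ be its random conditional law given $U_k$. Put
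\[
\Delta_k=\E\|q_k-p_k\|^2,\qquad\Delta=\sum_k\Delta_k,\qquad b_k=I(U_k;Y_k),\qquad J_k=I(X_k;Y_k|U_{-k})-I_k(p).
\]
The probe matrices are positive, so $I(U_k;Z_k)\le C\Delta_k$.

The matrix $D_k=W_k^q-W_k^p$ has mean zero, with $\|D_k\|\le C\eps$ and $\E\|D_k\|^2\le C\eps^2\Delta$. For $1\le t\le\eps^{-1/4}$, Taylor's theorem gives
\[
\E f(p_k,W_k^p+tD_k)-I_k(p)=t^2J_k+O(t^3\eps^3\Delta),\qquad 0\le J_k\le C\eps^2\Delta.
\]
For $t=1/(1-\theta_k)$, the expectation on the left is $I(X_k;Y_k'|U_{-k})$. For this $t$ we have $t^2\eps\to0$. Moreover $t\to1$ if $k\in\cH$, and $\lambda_kt\le\sqrt{\lambda_k}\to0$ otherwise. Substituting in (\ref{eq:Psi}), we get
\begin{equation}\label{eq:master}
F^*<F(p)+\sum_{k\in\cH}\lambda_kJ_k-\sum_k\lambda_k\theta_kb_k+C\eps^{3/2}\sum_{k\notin\cL}\lambda_k\Delta_k+o(\eps^2)\Delta.
\end{equation}
The terms $\lambda_k\kappa I(U_k;Z_k)$ with $k\in\cL$ are $O(\eps^{5/2}\Delta)$ and are included in the last term. As the inequality is strict, $\Delta>0$.

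\textit{Step 2: Almost all of $\Delta$ comes from light users.} Define $\Gamma=F^*-F(p)+\sum_k\lambda_k\theta_kb_k\ge0$. By (\ref{eq:master}),
\begin{equation}\label{eq:Gamma}
\Gamma\le C\eps^2\Delta+C\eps^{3/2}\sum_{k\notin\cL}\lambda_k\Delta_k.
\end{equation}
Let $k\notin\cL$. Replacing $p_k$ by $r_k$ increases $F$ by $\lambda_k[f(r_k,V_k)-f(p_k,V_k)]+O(\eps)$. This increase is at most $\Gamma=O(\eps^{3/2})$, and $\eps/\lambda_k\to0$. Since $r_k$ is the unique maximizer of $f(\cdot,V_k)$, it follows that $p_k\to r_k$.

Let $\rho_k$ be the mass of $p_k$ outside $\cT_k$, so that $\rho_k\to0$. Move this mass to a letter of $\cT_k$. Along the move, the derivative of $I_k$ per unit of mass taken from $x\notin\cT_k$ tends to the capacity of $V_k$ minus $D(V_{k,x}\|Q_k)$, which is positive. The other rates change by $O(\eps\rho_k)$. Therefore
\[
F^*-F(p)\ge c\lambda_k\rho_k.
\]
The rows of $W_k^p$ indexed by $\cT_k$ converge to independent vectors. So every vector $v$ satisfies $\|v\|\le C\|vW_k^p\|+C\sum_{x\notin\cT_k}|v(x)|$. Apply this to $v=q_k-p_k$, square, and take expectations. Pinsker's inequality and the bound $\E\sum_{x\notin\cT_k}|v(x)|\le2\rho_k$ give
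\[
\Delta_k\le C(b_k+\rho_k).
\]
Since $\theta_k\ge\eps^{1/4}$, the last two displays imply $\eps^{1/4}\sum_{k\notin\cL}\lambda_k\Delta_k\le C\Gamma$. The last term of (\ref{eq:Gamma}) is thus $o(\Gamma)$. Using also $\lambda_k\ge\eps$ for $k\notin\cL$, we conclude that
\begin{equation}\label{eq:small}
\Gamma\le C\eps^2\Delta,\qquad\sum_{k\notin\cL}\lambda_k\Delta_k\le C\eps^{7/4}\Delta,\qquad\sum_{k\notin\cL}\Delta_k=o(\Delta).
\end{equation}
Because $\Delta>0$, the set $\cL$ is nonempty.

\textit{Step 3: Two nearly optimal inputs.} We compare (\ref{eq:master}) with time sharing over $U_\cL=(U_k)_{k\in\cL}$. For $k\in\cH$, Taylor's theorem conditional on $U_\cL$ gives
\[
I_k(p)+J_k\le I(X_k;Y_k|U_\cL)+C\eps^2\sum_{l\notin\cL}\Delta_l.
\]
For $k\notin\cH\cup\cL$, independence gives $I_k(p)\le I(X_k;Y_k|U_\cL)$. For $k\in\cL$ it gives
\[
I_k(p)-\theta_kb_k=I(X_k;Y_k|U_k)+(1-\theta_k)b_k\le I(X_k;Y_k|U_\cL)+(1-\theta_k)b_k,
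\]
and here $\lambda_k(1-\theta_k)b_k=o(\Gamma)$ because $\theta_k\to1$.

Let $\hat q$ be the random product input with $\hat q_k=q_k$ for $k\in\cL$ and $\hat q_k=p_k$ otherwise. Then $\E F(\hat q)=\sum_k\lambda_kI(X_k;Y_k|U_\cL)$. From (\ref{eq:master}) and (\ref{eq:small}),
\[
\E[F^*-F(\hat q)]\le o(\eps^2)\Delta.
\]
By (\ref{eq:small}), some fixed $j\in\cL$ has $\Delta_j\ge\Delta/K$ along a subsequence. Form a second input from $\hat q$ by replacing $q_j$ with an independent copy. The two inputs have the same law, and their mean squared distance is $2\Delta_j$. Some realization therefore gives product inputs $a\ne a'$ that differ only in user $j$ and satisfy
\begin{equation}\label{eq:pair}
[F^*-F(a)]+[F^*-F(a')]=o(\eps^2d^2),\qquad d=\|a_j-a_j'\|>0.
\end{equation}
We may assume that $a$ and $a'$ converge, and that $(a_j-a_j')/d$ converges to a unit zero-sum vector $\delta$. Write $p_k^\circ=\lim a_k$ for $k\ne j$. By Step 2, $p_k^\circ=r_k$ for $k\in\cH$. We verify Definition~\ref{def:deg} with $\lambda^\circ,p^\circ,j,\delta$ and $\mu=\mu_j$.

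\textit{Step 4: Equation (\ref{eq:D2}).} Let $k\ne j$, and let $v$ be a zero-sum vector supported on $\supp p_k^\circ$. Then $a_k+tv$ is a probability vector for $|t|\le c$. The first two derivatives of $F$ are bounded. Taking $t$ to be a small constant multiple of $\partial_vF(a)$ shows that $F^*-F(a)\ge c(\partial_vF(a))^2$, and the same holds at $a'$. By (\ref{eq:pair}),
\[
\frac{\partial_vF(a)-\partial_vF(a')}{\eps d}\longrightarrow0.
\]
Compute this limit term by term, using the mean value theorem. The term $\lambda_kI_k$ contributes $\lambda_k^\circ\ell_{k,v}(G_k(p^\circ;\delta))$. A term with $l\in\cH\setminus\{k\}$ contributes $\lambda_l^\circ\ell_l(G_l(p^\circ;\delta,v))$. Every term with $l\notin\cH$ is $O(\lambda_l)$ and tends to zero. This proves (\ref{eq:D2}).

\textit{Step 5: Equation (\ref{eq:D1}).} Let $\psi(s)$ be the value of $F/\eps$ when user $j$ has input $s$ and the others have inputs $a_{-j}$. Along the simplex, the first and second derivatives of $\psi$ converge uniformly to those of
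\[
\mu_jf(s,V_j)+\sum_xs(x)\varphi(x),\qquad\varphi(x)=\sum_{l\in\cH}\lambda_l^\circ\ell_l(G_l(p^\circ;1_x)),
\]
where $1_x$ is the point mass at $x$. By (\ref{eq:pair}), both $a_j$ and $a_j'$ maximize $\psi$ to within $o(d^2)$.

The value of $\psi$ at their midpoint exceeds the average of their values by at least $d^2(c\mu_j\|\delta V_j\|^2-o(1))$. Hence $\mu_j\delta V_j=0$. The limits $s^\circ$ and $s'^\circ$ of $a_j$ and $a_j'$ differ by a multiple of $\delta$. The limiting gradient of $\psi$ is therefore the same at both points, and up to an additive constant it equals
\[
g(x)=\varphi(x)+\mu_jD(V_{j,x}\|s^\circ V_j).
\]

If $\delta(x)>0$, then $a_j(x)\ge cd$. For a small fixed $t>0$, moving mass $td$ of $a_j$ from $x$ to any $x'$ increases $\psi$ by at least
\[
td\,\big(g(x')-g(x)-o(1)\big)-Ct^2d^2.
\]
This must be at most $o(d^2)$. Divide by $td$, pass to the limit, and let $t\to0$. It follows that $x$ maximizes $g$. If $\delta(x)<0$, the same argument applies to $a_j'$. Thus $g$ is constant on $\mathcal A=\supp\delta$.

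If $\mu_j=0$, let $\cE$ consist of the zero-sum vectors supported on $\mathcal A$. If $\mu_j>0$, let it consist of the vectors supported on $\mathcal A$ with $eV_j=0$; these also have sum zero. In both cases $\delta\in\cE$, and every $e\in\cE$ satisfies
\[
0=\sum_xe(x)g(x)=\sum_xe(x)\varphi(x)-\mu_j\sum_xe(x)H(V_{j,x}).
\]
This is (\ref{eq:D1}). So $G$ is degenerate, and Theorem~\ref{thm:main} is proved. \hfill$\blacksquare$

\textit{Remark 3:} The one-sided channels, with $K=2$ and $G_2$ independent of $x_1$, form a null set. Theorem~\ref{thm:main}(a) nevertheless holds within this subspace of directions. In Step 1, take $Z_1$ constant and $\eta_2=0$. Making $U_1$ constant then does not decrease the bound, so we may assume $\Delta_1=0$. The proof ends with $j=2$ and $\cH=\{1\}$. For this choice, (\ref{eq:D1}) and (\ref{eq:D2}) confine $G_1$ to a null set.

\section{The Two-user DMIC with Weak Interference}\label{sec:two}
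\subsection{An Explicit Condition for the Capacity Region}
For two users, the splitting (\ref{eq:split}) without probes gives a condition that can be checked on a given channel. In this section $\{j,k\}=\{1,2\}$. The following definition is a quantitative form of the useful-genie conditions in \cite{Farsani,Qu}.

\begin{definition}\label{def:weak}
Let $\eta_1,\eta_2\in[0,1]$. A two-user DMIC has \emph{$(\eta_1,\eta_2)$-weak interference} if there are admissible $\theta_1,\theta_2$ such that
\begin{equation}\label{eq:weak}
(1-\theta_k)I(U;Y_k'|X_k=x_k)\le\eta_k\theta_jI(U;S_j)
\end{equation}
for $k=1,2$, every $p$ in (\ref{eq:split}), every fixed input $x_k$, and every law of $(U,X_j)$.
\end{definition}

The weak one-sided channels of \cite{ZC} satisfy this with $\theta_1=\eta_2=0$ and $\theta_2=\eta_1=1$.

\begin{theorem}\label{thm:two}
Suppose that a two-user DMIC has $(\eta_1,\eta_2)$-weak interference, and that
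\begin{equation}\label{eq:slope}
I_k(p)+\eta_kI_j(p)\le\max_{p'}I_k(p')\qquad\text{for all }p\text{ and }k=1,2.
\end{equation}
Then $\cC=\RT$.
\end{theorem}
\begin{IEEEproof}
Use the notation of the proof of Theorem~\ref{thm:outer}, with $O_i=(\omega_i,Y_{ki})$. Since $O_i$ determines $\tilde S_{ki}$, we have $\sum_iI(O_i;O^{i-1})\ge\tau_k$. By (\ref{eq:weak}) and then Lemma~\ref{lem:swap},
\[
I(O_i;O^{i-1}|X_k^n)\le\eta_kI(\tilde S_{ji};O^{i-1}|X_k^n)\le\eta_kI(\tilde S_{ji};\tilde S_j^{i-1}).
\]
Hence (\ref{eq:chain}) gives
\[
I(X_k^n;Y_k^n)\le\sum_iI_k(p^{(i)})-\tau_k+\eta_k\tau_j.
\]
By data processing, $0\le\tau_k\le\sum_iI(X_{ki};\tilde S_{ki})\le\sum_iI_k(p^{(i)})$. For $0\le\lambda\le1$, Fano's inequality now yields
\[
R_1+\lambda R_2\le\max_p\big[I_1(p)+\max\{\lambda,\eta_1\}I_2(p)\big].
\]
If $\lambda\ge\eta_1$, the right side is the weighted sum rate of TIN. If $\lambda<\eta_1$, it equals $\max_pI_1(p)$ by (\ref{eq:slope}), which TIN also attains. Exchanging the users covers the remaining weights.
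\end{IEEEproof}

\subsection{Examples}
\begin{example}
Let $Y_k$ be the output of a binary symmetric channel with input $X_k\in\{0,1\}$ and crossover probability $\alpha+\gamma X_j$. Assume that $0<\gamma<\alpha$, $\alpha+\gamma<1/2$ and
\begin{equation}\label{eq:bsc}
\gamma(1-2\alpha)\le(1-2\alpha-2\gamma)^2(\alpha-\gamma)(1-\alpha+\gamma).
\end{equation}
For instance, each user may raise the other's crossover probability from $0.1$ to $0.135$.

Let $h$ be the binary entropy function and $t_k=\Pr(X_k=1)$. Take $\theta_k=1/2$ and $\eta_k=\eta=\gamma/(1-2\alpha)$. The channel $N_k^p$ has crossover probability $\alpha+\gamma(2x_j-t_j)$, which lies in $[\alpha-\gamma,1-\alpha+\gamma]$. The channel $W_j^p$ has crossover probability $\beta=\alpha+\gamma t_k$. Condition (\ref{eq:weak}) holds if
\[
t\mapsto\eta\,h(\beta+(1-2\beta)t)-h(\alpha+\gamma(2t-t_j))
\]
is concave on $[0,1]$. Its second derivative is at most
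\[
-4\eta(1-2\alpha-2\gamma)^2+\frac{4\gamma^2}{(\alpha-\gamma)(1-\alpha+\gamma)},
\]
which is nonpositive by (\ref{eq:bsc}). Next, $I_k(p)\le\log2-h(\alpha+\gamma t_j)$. By data processing and the concavity of $h$,
\[
\eta I_j(p)\le\eta\big[h(\alpha+(1-2\alpha)t_j)-h(\alpha)\big]\le h(\alpha+\gamma t_j)-h(\alpha).
\]
Adding the two bounds gives (\ref{eq:slope}), since $\max_pI_k(p)=\log2-h(\alpha)$. The capacity region is therefore the convex hull, over $t_1,t_2\in[0,1]$, of the rectangles
\[
0\le R_k\le h\big(t_k*(\alpha+\gamma t_j)\big)-h(\alpha+\gamma t_j),\qquad k=1,2,
\]
where $a*b=a(1-b)+b(1-a)$.
\end{example}

\begin{example}\label{ex:bad}
The exceptional set in Theorem~\ref{thm:main}(a) can be nonempty. Let $X_1\in\{0,1\}$, $X_2\in\{-1,1\}$ and $0<\eps<1/4$. Receiver 2 sees $X_2$ through a binary symmetric channel with crossover probability $1/4$. Receiver 1 sees $Y_1=(J,X_1\oplus N)$, where $J\in\{-1,1\}$, the pair $(J,N)$ does not depend on $X_1$, and
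\[
\Pr(J=1|X_2)=\frac{1+\eps X_2}2,\qquad\Pr(N=1|J,X_2)=\frac14+\eps JX_2.
\]
This channel has the form $V+\eps G'$, with regular links and with $G'$ convergent as $\eps\to0$.

By symmetry, $R^*=\log2-H(N|J,X_2)$ does not depend on the law of $X_2$. We have $I_1(p)\le R^*-I(N;X_2|J)$, which is less than $R^*$ unless $X_2$ is constant. So every point of $\RT$ with $R_1=R^*$ has $R_2=0$.

Now let user 2 use a uniform random code of any rate below $\min\{I(X_2;J),I(X_2;Y_2)\}$, a positive number. Both receivers can decode it, after which user 1 achieves $I(X_1;Y_1|X_2)=R^*$ with a uniform input. Thus $\cC\ne\RT$ for every such $\eps$.
\end{example}

\section{Conclusion}\label{sec:con}
For regular links and almost every direction of coupling, treating interference as noise with time sharing achieves the whole capacity region once the coupling is small enough. This holds for any number of users and any finite alphabets. A more elaborate scheme can help at arbitrarily small coupling only if, to first order, a user of small weight has two equally good inputs and no other transmitter gains from knowing which is used. Two problems remain open: the capacity region in these degenerate directions, and an explicit value of $\eps_0$ in Theorem~\ref{thm:main}.

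\appendix[Counterexample to the Sufficiency of the Mutual Information Condition]
We give a one-sided DMIC that satisfies (\ref{eq:mc}) and whose sum capacity exceeds the best TIN sum rate. This answers the question in \cite[Remark~1]{ZC}. Information is measured in bits here.

Let $X_1$ be one bit, let $X_2=(A,B)$ be two bits, and put $T=A\oplus B$. Receiver 2 observes one of $A$, $B$ and $T$. Receiver 1 observes one of $T$, $X_1\oplus T$ and the constant $0$. Each choice is uniform, independent of the inputs, and included in that receiver's output.

Since $H(T)\le H(A)+H(B)$, every product input satisfies
\[
I(X_2;Y_1|X_1)=\tfrac23H(T)\le\tfrac13\big(H(A)+H(B)+H(T)\big)=I(X_2;Y_2).
\]
Thus (\ref{eq:mc}) holds. Moreover,
\[
I(X_1;Y_1)+I(X_2;Y_2)\le\tfrac13\big(1-H(T)\big)+\tfrac13\big(2+H(T)\big)=1.
\]

Now take uniform inputs, and let user 2 use superposition coding with cloud variable $T$. Both receivers can decode the cloud at any rate below $I(T;Y_1)=I(T;Y_2)=1/3$. Receiver 2 then decodes a further $I(X_2;Y_2|T)=2/3$ bit, and receiver 1 decodes $I(X_1;Y_1|T)=1/3$ bit. So $(R_1,R_2)=(1/3,1)$ lies in the capacity region. Both rates are single-user capacities. The sum capacity is therefore $4/3$ bits, while TIN achieves only $1$ bit.

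\end{document}
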